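\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Generic Inefficiency of Smooth Auctions with Data-Driven Misspecifications: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two-bidder private-value auctions in which each bidder may be rational or data-driven, both with positive probability. Jehiel and Mierendorff showed that if there are at least three possible ex-post values, then for a residual set of continuous and positive prior densities no smooth auction-like mechanism has an efficient equilibrium. We give a short, self-contained proof. It uses first-order conditions at almost every valuation and an explicit perturbation of the prior. It needs no genericity theorem on surplus extraction, no regularization of the equilibrium, and no characterization of the second-price auction. Changing one step gives the same generic conclusion for two ex-post values.\smallskip

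\noindent\textbf{Keywords:} Auctions, Efficiency, Misspecified Beliefs, Genericity\\
\textbf{JEL Classification Numbers:} D44, D82, D90
\end{abstract}

\section{Introduction}

When values are private and bidders are rational, the second-price auction is efficient however their signals are correlated. \citet[henceforth JM]{JM21} ask whether efficiency survives if some bidders instead form their beliefs from records of past bids and ex-post values. Their main theorem concerns two bidders, a mixed population, and at least three possible ex-post values. It says that for generic priors, no smooth auction-like mechanism has an efficient equilibrium. In such a mechanism bids are real numbers, and a bidder's payments upon winning and upon losing are weakly increasing in her bid.\footnote{The paper was later published as \citet{JM24}. All numbering and comparisons here refer to the 2021 version; we have not compared our argument with the proof in the journal version.}

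JM first transform the mechanism so that the bid function becomes continuous, and establish differentiability of its inverse where needed. They then adapt genericity theorems on full surplus extraction to show that the mechanism must be a second-price auction, in which data-driven bidders do not bid truthfully.

We give a direct proof, based on one observation. In an efficient equilibrium the bid function is monotone, so it has a finite derivative almost everywhere. At such a point, the marginal payment from imitating a higher type is a \emph{bounded} function of the opponent's valuation. A rational bidder balances this marginal payment, which is integrated against her belief, with the gain from winning a tie, which is multiplied by the density of her belief at a single point. A narrow ridge added to the prior changes the density at that point and hardly changes the integral. For generic priors, types with the same valuation can therefore all be in balance only if both terms vanish. The first-order condition of the data-driven bidder then forces the two valuations to be uncorrelated, which is not generic.

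Section~\ref{sec:model} recalls the model, and Section~\ref{sec:main} states and proves the theorem. Beyond basic calculus and integration, we use only Lebesgue's theorem that a monotone function on an interval has a finite derivative almost everywhere. Section~\ref{sec:disc} compares the two proofs and extends the generic conclusion to two ex-post values, a case that JM leave open.

\subsection*{Related literature}

The model and the theorem are due to JM, whose equilibrium concept builds on \citet{Jehiel05}. We also keep their plan. The first-order conditions of rational types with a common valuation show that winning a tie is worth nothing, and misspecified types with two-point beliefs then give a contradiction. Our contribution is a shorter way to carry out this plan.

For genericity, JM rely on \citet{GH14,GH17}. The second of these papers shows that the condition of \citet{MR92} for surplus extraction is generic. We use none of these results. Our category argument follows the classical pattern by which \citet{Banach31} showed that a typical continuous function is nowhere differentiable. In auction theory, \citet{dC07} shows that affiliation is restrictive in a topological sense. In the extension to two ex-post values we add incentive constraints along a cycle, a device familiar from \citet{Rochet87}.

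\section{Model}\label{sec:model}

\paragraph{Mechanisms}
One object is offered to bidders $i=1,2$, and $j$ denotes the opponent of $i$. Given the bids, a mechanism specifies the probability $q_i$ that $i$ wins and her payment $p_i$. Her payoff is $v_iq_i-p_i$.

\paragraph{Valuations}
The ex-post value $v_i$ lies in $V=\{v^1,\dots,v^K\}$, where $0=v^1<\dots<v^K=1$. Bidder $i$ observes a type $\theta_i\in\Delta V$. Conditional on both types, $v_i=v^k$ with probability $\theta_i^k$. Her \emph{interim valuation} is $w_i=\sum_k\theta_i^kv^k$, and $\Theta(w)$ is the set of types with interim valuation $w$.

Following JM, we write types in coordinates $(w,x)\in[0,1]\times X$, where $X=[0,1]^{K-2}$. The map $\theta(w,x)$ is measurable, and for $w\in(0,1)$ the map $\theta(w,\cdot)$ is a homeomorphism from $X$ onto $\Theta(w)$. A \emph{prior} is a continuous and strictly positive probability density $f(w_1,x_1,w_2,x_2)$ on $[0,1]^{2K-2}$. The set $\mathcal M=\mathcal M^d_+([0,1]^{2K-2})$ of priors carries the uniform topology. A prior is \emph{symmetric} if exchanging the bidders leaves it unchanged.

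\paragraph{Rational and Misspecified Bidders}
Independently of everything else, bidder $i$ is rational ($s_i=r$) with probability $\lambda$ and misspecified ($s_i=m$) otherwise. A strategy $b_i$ is a measurable map from generalized types $t_i=(w_i,x_i,s_i)$ to bids. A rational type evaluates a bid by its true expected payoff given her type. A misspecified, or data-driven, type knows from past auctions the distribution $H_i(\cdot|v^k)$ of $b_j$ conditional on $v_i=v^k$. She evaluates a bid $b$ by
\[
\sum_{k=1}^K\theta_i^k\int\left[v^kq_i(b,b_j)-p_i(b,b_j)\right]dH_i(b_j|v^k).
\]

\paragraph{Equilibrium}
In a steady state the data come from the strategies that are being played.
\begin{defn}
A strategy profile is a \emph{(Data-Driven) Equilibrium} if the bid of each generalized type maximizes her evaluation, where $H_i$ is induced by $f$, $\lambda$ and the profile. It is \emph{efficient} if, with probability one, the bidder with the higher interim valuation wins.\footnote{JM also allow bidders to stay out. In an efficient equilibrium almost every type wins with positive probability and hence participates, so this option plays no role.}
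\end{defn}

\section{Auction-like Mechanisms}\label{sec:main}

We use the same class of mechanisms as JM.
\begin{defn}
An \emph{auction-like mechanism} consists of a bid interval $B=[\underline b,\overline b]$, a strictly increasing function $\phi_1:B\to B$ with inverse $\phi_2$, and functions $W_i,L_i:B^2\to[0,\infty)$ that are weakly increasing in $i$'s own bid. Bidder 1 wins if $b_1>\phi_1(b_2)$, bidder 2 wins if $b_1<\phi_1(b_2)$, and a fair coin breaks ties. Bidder $i$ pays $W_i(b_i,b_j)$ if she wins and $L_i(b_i,b_j)$ if she loses. The mechanism is \emph{smooth} if all $\phi_i$, $W_i$, $L_i$ are continuously differentiable up to the boundary.
\end{defn}

Let $\mathcal I(V,\lambda)$ be the set of priors for which no smooth auction-like mechanism has an efficient equilibrium. A set is \emph{residual} if it contains a countable intersection of open dense sets.

\begin{thm}[JM, Theorem 1]\label{thm:main}
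If $K\ge3$ and $\lambda\in(0,1)$, then $\mathcal I(V,\lambda)$ is residual in $\mathcal M$. Likewise, its symmetric elements form a residual subset of the symmetric priors.
\end{thm}

We include the second sentence because JM assume symmetry when they set up the model, but state genericity in all of $\mathcal M$. One proof covers both readings.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The proof uses two lemmas, which are proved in Appendix~\ref{sec:app}.

\paragraph*{Generic Priors}
Let $g(w,x,y)=\int_Xf(w,x,y,x_2)\,dx_2$ be the density of $(w_1,x_1,w_2)$. For $n\ge1$, let $\mathcal O_n$ be the set of priors for which there exist $x,x'\in X$ such that $d(w,y)=g(w,x,y)-g(w,x',y)$ satisfies
\begin{equation}\label{eq:ridge}
d(w,w)>n\int_0^1|d(w,y)|\,dy\qquad\text{for all }w\in[0,1].
\end{equation}
Let $\mathcal O_0$ be the set of priors with $\Cov(w_1,w_2)\ne0$.

\begin{lem}\label{lem:generic}
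If $K\ge3$, then each $\mathcal O_n$, $n\ge0$, is open and dense in $\mathcal M$. The same holds within the symmetric priors.
\end{lem}

It therefore suffices to fix $f\in\bigcap_{n\ge0}\mathcal O_n$, suppose that some smooth auction-like mechanism has an efficient equilibrium, and derive a contradiction.

\paragraph*{Efficient Bidding}
Efficiency leaves no room for bids to depend on anything but the interim valuation.

\begin{lem}\label{lem:bids}
In an efficient equilibrium of a smooth auction-like mechanism, there is a strictly increasing $\beta:(0,1)\to\phi_1(B)$ such that $b_1=\beta(w_1)$ and $\phi_1(b_2)=\beta(w_2)$ almost surely.
\end{lem}

Suppose bidder 1 bids $\beta(z)$ and $w_2=y$. If $y<z$, she wins and pays $W(z,y):=W_1(\beta(z),\phi_2(\beta(y)))$. If $y>z$, she loses and pays $L(z,y):=L_1(\beta(z),\phi_2(\beta(y)))$. These formulas define $W$ and $L$ on all of $(0,1)^2$. For a number $v$ and a continuous function $h$ on $[0,1]$, put
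\[
\Pi(z;v,h)=\int_0^z\big(v-W(z,y)\big)h(y)\,dy-\int_z^1L(z,y)h(y)\,dy.
\]
The rational type $(w,x)$ evaluates the bid $\beta(z)$ by $\Pi(z;w,g(w,x,\cdot))$, up to a positive factor that does not depend on $z$. The misspecified type $\theta$ evaluates it by $\sum_k\theta^k\,\Pi(z;v^k,h_k)$, where
\[
h_k(y)=\frac{1}{\mathbb P[v_1=v^k]}\int_0^1\!\!\int_X\theta^k(w,x)\,g(w,x,y)\,dx\,dw
\]
is the density of $w_2$ given $v_1=v^k$. It is continuous because $g$ is uniformly continuous.

\paragraph*{First-Order Conditions}
Let $Z$ be the set of $w\in(0,1)\setminus V$ such that $\beta$ has a finite derivative at $w$ and $b_1(w,x,r)=b_1(w,x,m)=\beta(w)$ for almost every $x$. Since $\lambda\in(0,1)$, Lemma~\ref{lem:bids} and the theorems of Lebesgue and Fubini show that $Z$ has full measure. Fix $w\in Z$, and define the gain from winning a tie and the marginal payment by
\[
\delta=w-W(w,w)+L(w,w),\qquad
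\mu(y)=\begin{cases}\partial_zW(w,y)&\text{if }y<w,\\ \partial_zL(w,y)&\text{if }y\ge w.\end{cases}
\]
By the chain rule, $\mu(y)$ is $\beta'(w)$ times an own-bid derivative of $W_1$ or $L_1$. Hence $0\le\mu\le C$ for some finite $C$, which may depend on $w$. Now write
\[
\Pi(z;v,h)=\int_0^w(v-W)h\,dy-\int_w^1Lh\,dy+\int_w^z(v-W+L)h\,dy,
\]
with $W$ and $L$ evaluated at $(z,y)$. At $z=w$ we may differentiate the first two terms under the integral sign, since $W_1,L_1$ are Lipschitz and $\beta(z)-\beta(w)=O(|z-w|)$. The third integrand is continuous at $(z,y)=(w,w)$. Thus
\[
\partial_z\Pi(w;v,h)=(v-w+\delta)\,h(w)-\int_0^1\mu(y)h(y)\,dy.
\]
For almost every $x$, the choice $z=w$ is optimal for both $(w,x,r)$ and $(w,x,m)$. Their first-order conditions extend to every $x$ by continuity, so
\begin{align}
\delta\,g(w,x,w)-\int_0^1\mu(y)g(w,x,y)\,dy&=0\quad\text{for all }x\in X,\label{eq:r}\\
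\sum_k\theta^k\Big[(v^k-w+\delta)\,h_k(w)-\int_0^1\mu(y)h_k(y)\,dy\Big]&=0\quad\text{for all }\theta\in\Theta(w).\label{eq:m}
\end{align}

\paragraph*{The Rational Type}
Given $n\ge1$, take $x,x'$ as in \eqref{eq:ridge} and subtract the two instances of \eqref{eq:r}. This gives
\[
|\delta|\,d(w,w)\le C\int_0^1|d(w,y)|\,dy\le\frac Cn\,d(w,w).
\]
Since $d(w,w)>0$ and $n$ is arbitrary, $\delta=0$. Since $\mu\ge0$ and $g>0$, \eqref{eq:r} now implies that $\mu=0$ almost everywhere.

\paragraph*{The Misspecified Type}
Condition \eqref{eq:m} has become $\sum_k\theta^k(v^k-w)h_k(w)=0$. Whenever $v^k<w<v^\ell$, there is a type in $\Theta(w)$ supported on $\{v^k,v^\ell\}$. It satisfies $\theta^k(w-v^k)=\theta^\ell(v^\ell-w)>0$, so $h_k(w)=h_\ell(w)$. As $v^1<w<v^K$ and $w\notin V$, it follows that $h_1(w)=\dots=h_K(w)$.

This holds for every $w\in Z$, so $w_2$ is independent of $v_1$. Because $\mathbb E[v_1|\theta_1,\theta_2]=w_1$, we obtain $\Cov(w_1,w_2)=\Cov(v_1,w_2)=0$, which contradicts $f\in\mathcal O_0$.\qed

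\section{Discussion and Extensions}\label{sec:disc}

Subsection~\ref{sec:compare} explains which parts of the original argument have been avoided. Subsection~\ref{sec:two} treats $K=2$. Neither is needed for Theorem~\ref{thm:main}.

\subsection{Comparison with the Original Proof}\label{sec:compare}

JM read the rational first-order condition as saying that one conditional density is a mixture of others. They exclude \emph{every} nontrivial mixing measure at a dense set of valuations. This requires adapting a theorem of \citet{GH17}, and then passing from conditional densities to priors by an open mapping argument (their Lemmas 4 and 5). But the measure that arises in \eqref{eq:r} is $\mu(y)\,dy$, which has a bounded density. Inequality \eqref{eq:ridge} is enough to exclude such measures, and it can be arranged directly on the prior, for all $w$ at once.

There are two further savings. First, we differentiate the bid function rather than its inverse, and only almost everywhere. Jumps of $\beta$ are then harmless, so we need neither rebuild the mechanism nor derive differentiability from incentive constraints (their Lemmas 1 and 3, the latter based on \citealp{LP00}). Second, we substitute $\delta=0$ and $\mu=0$ into the misspecified first-order condition at the same $w$. The payment rule is never identified globally (their Lemma 2).

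\subsection{Two Ex-Post Valuations}\label{sec:two}

If $K=2$, then $X$ is a point and no two rational types share a valuation. In their Remark 1, JM ask whether efficiency can be achieved in this case. For generic priors and smooth mechanisms it cannot.

\begin{prop}\label{prop:two}
The conclusions of Theorem~\ref{thm:main} also hold if $K=2$ and $\lambda\in(0,1)$.
\end{prop}

Only the proof that $\delta=0$ changes. We compare types with nearby valuations, and replace the ridge by a narrow valley along $w_1=w_2$. If winning a tie were worth something, a rational type would gain by raising her bid to beat the opponents just beyond the valley. The residual set built in this way contains no Lipschitz density, so the proposition does not decide the question for a given smooth prior.

\appendix
\section{Omitted Proofs}\label{sec:app}

For $\eta>0$ let $\tau_\eta(u)=\max\{0,1-|u|/\eta\}$. This function has height $1$ and integral $\eta$.

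\subsection{Proof of Lemma \ref{lem:generic}}
\begin{proof}
Let $n\ge1$. For fixed $x,x'$, the minimum over $w$ of the left side of \eqref{eq:ridge} minus the right side is continuous in $f$. Hence $\mathcal O_n$ is a union of open sets.

For density, fix $f$ and $\varepsilon>0$, and choose $\eta>0$ with $\varepsilon-\eta>n(\eta+\varepsilon\eta)$. Since $K\ge3$ and $g$ is uniformly continuous, there are distinct $x,x'\in X$ with $|d|\le\eta$ everywhere. Take a continuous $a:X\to[0,1]$ with $a(x)=1$ and $a(x')=0$, and set
\[
\tilde f=f+\varepsilon\,\big(a(x_1)+a(x_2)\big)\,\tau_\eta(w_1-w_2).
\]
The term with $a(x_2)$ cancels in the difference, so $d$ becomes $\tilde d(w,y)=d(w,y)+\varepsilon\tau_\eta(w-y)$. For all $w$,
\[
\tilde d(w,w)\ge\varepsilon-\eta>n(\eta+\varepsilon\eta)\ge n\int_0^1|\tilde d(w,y)|\,dy.
\]
Scaling preserves \eqref{eq:ridge}, so $\tilde f/\!\int\!\tilde f\in\mathcal O_n$. Since $0\le\tilde f-f\le2\varepsilon$, this prior tends to $f$ as $\varepsilon\to0$.

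The set $\mathcal O_0$ is open because the covariance is continuous in $f$. It contains $f_0=1+(w_1-\frac12)(w_2-\frac12)$. Under $(1-t)f+tf_0$ the covariance is a polynomial in $t$ that is nonzero at $t=1$, and hence for all small $t>0$. So $\mathcal O_0$ is dense. Both perturbations preserve symmetry.
\end{proof}

\subsection{Proof of Lemma \ref{lem:bids}}
\begin{proof}
Put $c_1=b_1$ and $c_2=\phi_1(b_2)$. Efficiency says that $c_1-c_2$ and $w_1-w_2$ almost surely have the same nonzero sign. This hypothesis and the conclusion depend on $f$ only through its null sets. We may therefore compute probabilities under the uniform density, which makes $t_1,t_2$ independent and each $w_i$ uniform.

Let $G_j$ be the distribution function of $c_j$, and $Q_j(w)=\min\{c:G_j(c)\ge w\}$ its quantile function on $(0,1)$. Almost surely,
\[
G_j(c_i)=\mathbb P[c_j\le c_i\mid t_i]=\mathbb P[w_j\le w_i\mid t_i]=w_i.
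\]
A monotone function takes at most countably many values more than once, and $w_i$ almost surely avoids these values. Hence $c_i=Q_j(w_i)$ almost surely. As $w_i$ is uniform, $c_i$ has distribution function $G_j$, so $Q_1=Q_2=:\beta$. This function is weakly increasing and takes values in the compact interval $\phi_1(B)$. If it were constant on an interval, then $c_1=c_2$ would have positive probability. So it is strictly increasing.
\end{proof}

\subsection{Proof of Proposition \ref{prop:two}}
\begin{proof}
Here $g=f=f(w,y)$. For $\eta\in(0,\frac12)$ and $w\in[0,1-2\eta]$, let $z_\ell=w+\ell\eta$ for $\ell=0,1,2$. For $\ell=1,2$, let $I_\ell=(z_{\ell-1},z_\ell)$ and $d_\ell(y)=f(w,y)-f(z_\ell,y)$. Put
\[
S=\frac1\eta\sum_{\ell=1}^2\int_{I_\ell}d_\ell\,dy,\qquad R=\eta+\sum_{\ell=1}^2\int_0^1|d_\ell|\,dy.
\]
For $n\ge1$, let $\mathcal O_n'$ be the set of priors for which some $\eta<1/(2n)$ satisfies $S>nR$ for all $w\in[0,1-2\eta]$.

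\textbf{Step 1:} $\mathcal O_n'$ is open and dense, also within the symmetric priors. Openness follows as in Lemma~\ref{lem:generic}. For density, fix $0<\varepsilon<\min f$ and consider $f-\varepsilon\tau_\eta(w-y)$, which is positive, and symmetric if $f$ is. The integral of $\tau_\eta(w-\cdot)$ over $I_1\cup I_2$ is $\eta/2$, and so is the integral of $\tau_\eta(z_\ell-\cdot)$ over $I_\ell$ for each $\ell$. The perturbation thus adds exactly $\varepsilon/2$ to $S$, and at most $4\varepsilon\eta$ to $R$. By uniform continuity, the unperturbed $S$ and $R$ tend to zero uniformly in $w$ as $\eta\to0$. For small $\eta$ the perturbed function therefore satisfies $S>nR$ for all $w$. Normalizing it multiplies each $d_\ell$ by a factor larger than one, which preserves this inequality. Letting $\varepsilon\to0$ proves density.

\textbf{Step 2:} The proof that $\mathcal O_0$ is open and dense did not use $K\ge3$. So fix $f\in\mathcal O_0\cap\bigcap_n\mathcal O_n'$, with associated widths $\eta_n\to0$, and suppose that a smooth auction-like mechanism has an efficient equilibrium. Lemma~\ref{lem:bids} and conditions \eqref{eq:r} and \eqref{eq:m} still hold, and \eqref{eq:r} gives $\delta\ge0$. It suffices to show that $\delta\le0$ for almost every $w$. For then $\mu=0$ almost everywhere by \eqref{eq:r}, and the last step of Subsection~\ref{sec:proof} contradicts $f\in\mathcal O_0$.

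A countable union of translates of a null set is null. Hence, for almost every $w\in Z$, both $w+\eta_n$ and $w+2\eta_n$ lie in $Z$ for all large $n$. Fix such a $w$, and let $\eta=\eta_n$ with $n$ large. Let $D_\ell(y)$ be the gain of a bidder with valuation $w$ from bidding $\beta(z_\ell)$ instead of $\beta(z_{\ell-1})$ when $w_2=y$:
\[
D_\ell(y)=\begin{cases}
W(z_{\ell-1},y)-W(z_\ell,y)&\text{if }y<z_{\ell-1},\\
w-W(z_\ell,y)+L(z_{\ell-1},y)&\text{if }y\in I_\ell,\\
L(z_{\ell-1},y)-L(z_\ell,y)&\text{if }y>z_\ell.
\end{cases}
\]
The functions $W_1,L_1,\phi_2$ are Lipschitz, and $\beta$ varies by $O(\eta)$ on $[w,z_2]$. Therefore $|D_\ell-\delta\mathbf 1_{I_\ell}|\le C_1\eta$ almost everywhere, with $C_1$ independent of $n$.

The rational type $w$ does not gain by bidding $\beta(z_2)$, and the rational type $z_\ell$ does not gain by bidding $\beta(z_{\ell-1})$. That is,
\[
\int_0^1(D_1+D_2)f(w,y)\,dy\le0\le\int_0^1\big(D_\ell+\ell\eta\mathbf 1_{I_\ell}\big)f(z_\ell,y)\,dy,\qquad\ell=1,2.
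\]
Combining the three constraints gives $\sum_\ell\int_0^1D_\ell\,d_\ell\,dy\le3\eta^2\max f$. Dividing by $\eta$ and using the bound on $D_\ell-\delta\mathbf 1_{I_\ell}$, we get $\delta S\le C_2R$ with $C_2=C_1+3\max f$. Since $S>nR>0$, we have $\delta\le C_2/n$ for all large $n$. Hence $\delta\le0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Banach(1931)]{Banach31}
Banach, S. (1931): ``\"Uber die Baire'sche Kategorie gewisser Funktionenmengen,'' \emph{Studia Mathematica}, 3, 174--179.

\bibitem[de~Castro(2007)]{dC07}
de Castro, L.~I. (2007): ``Affiliation, Equilibrium Existence and the Revenue Ranking of Auctions,'' Working Paper 07-46, Universidad Carlos III de Madrid.

\bibitem[Gizatulina and Hellwig(2014)]{GH14}
Gizatulina, A., and M.~Hellwig (2014): ``Beliefs, Payoffs, Information: On the Robustness of the BDP Property in Models with Endogenous Beliefs,'' \emph{Journal of Mathematical Economics}, 51, 136--153.

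\bibitem[Gizatulina and Hellwig(2017)]{GH17}
Gizatulina, A., and M.~Hellwig (2017): ``The Generic Possibility of Full Surplus Extraction in Models with Large Type Spaces,'' \emph{Journal of Economic Theory}, 170, 385--416.

\bibitem[Jehiel(2005)]{Jehiel05}
Jehiel, P. (2005): ``Analogy-Based Expectation Equilibrium,'' \emph{Journal of Economic Theory}, 123, 81--104.

\bibitem[Jehiel and Mierendorff(2021)]{JM21}
Jehiel, P., and K.~Mierendorff (2021): ``Auction Design with Data-Driven Misspecifications,'' arXiv:2107.00640.

\bibitem[Jehiel and Mierendorff(2024)]{JM24}
Jehiel, P., and K.~Mierendorff (2024): ``Auction Design with Data-Driven Misspecifications: Inefficiency in Private Value Auctions with Correlation,'' \emph{Theoretical Economics}, 19, 1543--1579.

\bibitem[Lizzeri and Persico(2000)]{LP00}
Lizzeri, A., and N.~Persico (2000): ``Uniqueness and Existence of Equilibrium in Auctions with a Reserve Price,'' \emph{Games and Economic Behavior}, 30, 83--114.

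\bibitem[McAfee and Reny(1992)]{MR92}
McAfee, R.~P., and P.~J. Reny (1992): ``Correlated Information and Mechanism Design,'' \emph{Econometrica}, 60, 395--421.

\bibitem[Rochet(1987)]{Rochet87}
Rochet, J.-C. (1987): ``A Necessary and Sufficient Condition for Rationalizability in a Quasi-Linear Context,'' \emph{Journal of Mathematical Economics}, 16, 191--200.

\end{thebibliography}

\end{document}
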